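# On Delay-Independent Guarantees for Lossy Coding and Filtering of Noisy Individual Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Weissman and Merhav showed that a fixed-rate code can match the best of any $K$ limited-delay codes with finite-memory decoders on every individual sequence. Their bound depends on neither the delay nor the alphabets. We determine what remains of this guarantee when the sequence is observed through erasures.

For decoders of memory at most $N^{1/3}$, we construct a code of the same rate and delay whose redundancy on $N$ symbols is, with probability at least $1-\delta$, at most a constant times
$$\min\Big\{1,\Big(\frac{\log(K/\delta)}{\delta\sqrt N}\Big)^{1/3}\Big\}.$$
Our main result is a matching lower bound for all $K\ge2$, all $\delta\le2^{-9}$ and all large $N$. It uses reference codes of delay $N$ and finite alphabets that grow with $N$ and $K$. In particular, two codes can force a redundancy of order $N^{-1/6}$ on a competitor with unlimited rate and delay.

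The upper bound also holds, with a channel-dependent constant, for invertible channels with positive transition probabilities. For the binary symmetric channel with Hamming distortion and unrestricted delay, we show that the minimax probability of a small fixed excess distortion is of exact order $\min\{1,\log(KN)/\sqrt N\}$.

## 1 Introduction

A universal source code for individual sequences is judged against a reference class. On every sequence, it should incur nearly the distortion of the best code in the class, at the same rate and delay. Following Linder and Lugosi [5], Weissman and Merhav [13, Theorem 1] constructed such a code for any class of $K$ codes with finite-memory decoders. For fixed decoder memory, its expected redundancy is $O((\log^2K/N)^{1/3})$, and the probability of a fixed excess is exponentially small in $N^{2/3}$. Neither the delay nor the alphabets enter these bounds. György and Neu [3] later improved the expected redundancy for a fixed class to $O(\sqrt{\log N/N})$.

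The last part of [13] treats a sequence that is corrupted by a memoryless channel before it reaches the encoder. That result covers sliding-window classes, its constants deteriorate with the window length and the alphabet, and the authors suggest that other classes can be treated similarly. They also emphasize that a guarantee for individual sequences should concern the distortion actually incurred, and not only its mean. We ask how much of their noise-free theorem survives in this sense.

For the erasure channel we answer the question up to constants. A bound independent of the delay and the alphabets exists, but it is much weaker. The expected redundancy becomes $(\log^2K/N)^{1/6}$, the square root of the bound in [13], and exponential concentration gives way to a polynomial tail. Both losses are unavoidable. The polynomial tail appears already on the binary symmetric channel.

The code adds a little noise to its input, runs the reference codes on the result, and validates them on the information it withheld. This fails only if the reference class does markedly better on the true input than on all its slightly noisier versions. Since distortion is bounded, that can happen only a few times along a chain of noisier inputs.

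The converse builds a source on which it happens as often as possible. The validation errors at different positions are so strongly correlated that all $N$ positions together are worth about $N^{1/3}$ independent tests. Withholding more symbols than that forfeits what there was to gain.

For background, sliding-window denoisers are treated in [14], with lower bounds of order $N^{-1/2}$ for fixed windows in [12]. Finite classes of causal filters are treated in [15]. For stochastic sources, [16] gives excess-loss bounds that grow with the lookahead.

The closest earlier work is by Ordentlich [9]. He showed that loss estimation can fail for two arbitrary denoisers, and that added randomization repairs it on the binary symmetric channel when the benchmark is the smaller *expected* loss. The idea of adding noise is his. We use the stronger benchmark of [13], and Section 5.D shows that the two benchmarks lead to different exponents. Limits of cross-validation for general learning algorithms are studied in [6, 8].

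Our code combines the block scheme of [13] with label-efficient prediction [2]. The converse uses standard secret sharing [1], and its use of wide conjunctions is inspired by Talagrand's example [11].

Section 2 formulates the problem. Section 3 constructs the code, and Section 4 proves the converse. Section 5 treats fixed-rate block codes, sliding-window schemes, the binary symmetric channel and the expected-loss benchmark.

## 2 Problem Formulation

All alphabets are finite and logarithms are natural. A sequence $\mathbf x\in\mathcal X^N$ passes through a memoryless channel $\Pi$ with output $Z=(Z_1,\dots,Z_N)$. We consider two kinds of channel.

- **Erasure channels.** Here $Z_i=x_i$ with probability $p\in(0,1)$, and $Z_i=*\notin\mathcal X$ with probability $q=1-p$. Admitting $*$ as an unused input letter makes the matrix square and invertible, so our converses fall within the model of [13].
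- **Positive channels.** Here $\Pi$ is a square invertible matrix with positive entries, and $|\mathcal X|\ge2$.

A code in $\mathcal F^d(R)$, where $R=\log M$ and $M\ge2$, has an encoder that emits $Y_i\in\{1,\dots,M\}$ as a possibly randomized function of $Z_1,\dots,Z_{\min(i+d,N)}$. Its decoder is deterministic and outputs $\hat x_i=D_i(Y_1,\dots,Y_i)\in\hat{\mathcal X}$. The code belongs to $\mathcal F^d_s(R)$ if $\hat x_i$ depends only on $Y_{i-s},\dots,Y_i$.

A *filter* is any possibly randomized map from $Z$ to $\hat{\mathcal X}^N$. Every code is a filter, and every filter is a code in $\mathcal F_0^N(\log|\hat{\mathcal X}|)$.

Let $\rho:\mathcal X\times\hat{\mathcal X}\to[0,1]$ be the distortion measure, and let $\mathcal A$ be a class of deterministic codes. The *redundancy* of a code with output $\hat x$ is the random variable
$$r(\mathbf x)=\frac1N\Big[\sum_{i=1}^N\rho(x_i,\hat x_i)-\min_{f\in\mathcal A}\sum_{i=1}^N\rho(x_i,f_i(Z))\Big],$$
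where $f_i(Z)$ is the $i$-th output of $f$. For $K\ge2$ and $0<\delta\le1/2$, put
$$\varepsilon^*=\varepsilon^*(N,K,\delta)=\min\Big\{1,\Big(\frac{\log(K/\delta)}{\delta\sqrt N}\Big)^{1/3}\Big\}.$$
Note that $\varepsilon^*\ge N^{-1/6}$.

Unless stated otherwise, $c$, $C$ and $N_0$ denote positive constants that depend only on the channel and may change from line to line. For erasure channels they depend only on $q$.

## 3 Generic Result

**Theorem 1.** *Let the channel be an erasure channel or a positive channel. Let $\mathcal A\subset\mathcal F_s^d(R)$ have at most $K$ members, and let $0<\delta\le1/2$. There is a code in $\mathcal F^d(R)$ such that, for all $\mathbf x$,*
$$\Pr\big\{r(\mathbf x)>C(\varepsilon^*+s/\sqrt N)\big\}\le\delta.\tag{1}$$
*There is also a code in $\mathcal F^d(R)$ such that, for all $\mathbf x$,*
$$\mathbb E\,r(\mathbf x)\le C\big((\log^2K/N)^{1/6}+s/\sqrt N\big).\tag{2}$$

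*Discussion:* The delay is arbitrary and does not appear in the bounds. The term $s/\sqrt N$ is absorbed when $s\le N^{1/3}$.

The proof uses the following form of exponential weighting, which is proved in the Appendix.

**Lemma 2.** *Let $\rho_i(e)\in[0,1]$, $1\le i\le N$, be fixed distortions of at most $k$ candidates $e$. Let the vectors $(\hat\rho_i(e))_e$ be independent over $i$, with*
$$\mathbb E\hat\rho_i(e)=\rho_i(e),\qquad|\hat\rho_i(e)|\le v,\qquad\mathbb E\hat\rho_i(e)^2\le v.$$
*Divide time into blocks of length at most $v$, and put $\eta=\sqrt{\log(k/\delta)/(vN)}$. In each block, follow a candidate drawn with probability proportional to $\exp\{-\eta\sum_i\hat\rho_i(e)\}$, where the sum runs over the earlier blocks.*

*The total distortion then exceeds that of the best candidate by at most $6\sqrt{vN\log(k/\delta)}$, both in expectation and with probability at least $1-\delta$. The same holds if one follows throughout a candidate minimizing $\sum_{i\le N}\hat\rho_i(e)$.*

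*Proof of Theorem 1:* Write $\varepsilon=\varepsilon^*$. Since $r\le1$, we may assume that $\varepsilon$ is below a small constant. Then $N$ is large and $\varepsilon^3=\log(K/\delta)/(\delta\sqrt N)$.

**A chain of noisier inputs.** Write $\Pi=\Pi_p$, where
$$\Pi_u(x,z)=u\,\Gamma(x,z)+(1-u)\,\nu(z)$$
and $\Gamma$ is a channel. For erasures, $\Gamma$ is noiseless and $\nu$ is the point mass at $*$. For a positive channel, take $\nu$ uniform and $1-p=\min_{x,z}\Pi(x,z)$. In both cases
$$|\Gamma(x,z)-\nu(z)|\le C\,\Pi_u(x,z)\qquad\text{for }p/2\le u\le(1+p)/2.\tag{3}$$

Let $T=\lceil C_1/(\delta\varepsilon)\rceil$ for a large constant $C_1$. Put $\Delta=1/(T\sqrt N)$ and $u_t=pe^{-t\Delta}$. The encoder sets $Z^{(0)}=Z$. It obtains $Z^{(t+1)}$ from $Z^{(t)}$ by replacing each symbol, independently with probability $1-e^{-\Delta}$, by a fresh sample from $\nu$. Thus $Z^{(t)}$ has the law $P_t$ of the output of $\Pi_{u_t}$ on $\mathbf x$.

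For the analysis, regard this Markov chain as running from $t=-T$ to $t=3T$. All these $u_t$ lie in the range of (3).

**The true input is rarely much better than its successors.** Let
$$F(z)=\frac1N\min_{f\in\mathcal A}\sum_i\rho(x_i,f_i(z)).$$
Call $t\in[-T,T]$ a *record* if $F(Z^{(t)})<F(Z^{(t')})-\varepsilon$ whenever $t<t'\le t+2T$. The values of $F$ at two records differ by more than $\varepsilon$, so there are at most $2/\varepsilon$ records.

The chain is homogeneous. Hence the probability that $t$ is a record, given $Z^{(t)}=z$, is a function $\phi(z)$ that does not depend on $t$. It follows that
$$\sum_z\phi(z)\sum_{t=-T}^TP_t(z)\le2/\varepsilon.$$

By (3), the function $\tau\mapsto\log\Pi_{pe^{-\tau}}(x,z)$ has a uniformly bounded second derivative whenever $\Pi(x,z)>0$ and $|\tau|\le N^{-1/2}$. Therefore, for $|t|\le T$,
$$P_t(z)P_{-t}(z)\ge e^{-CN(t\Delta)^2}P_0(z)^2\ge e^{-C}P_0(z)^2.$$
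The inequality of arithmetic and geometric means gives $\sum_tP_t(z)\ge cTP_0(z)$. So, for $C_1$ large enough,
$$\Pr\{0\text{ is a record}\}\le\frac2{cT\varepsilon}\le\frac\delta2.\tag{4}$$

**A cascade of selectors.** It remains to compete with all pairs $(f,t)$, $1\le t\le2T$, where $(f,t)$ denotes $f$ run on $Z^{(t)}$. Divide time into blocks of length $l=\lceil\sqrt N\rceil$, the last possibly shorter.

For $m=0,\dots,\lfloor\log_2(2T)\rfloor$, selector $m$ applies the sequential rule of Lemma 2. Its candidates are the pairs with $2^m\le t<2^{m+1}$, together with selector $m+1$ if that exists. There are at most $K2^{m+1}$ of them.

Put $t'=\lfloor2^{m-1}\rfloor$ and $t''=2^m$. Selector $m$ forms its estimates from the replacements made between stages $t'$ and $t''$. A given position undergoes such a replacement with probability
$$a=1-e^{-(t''-t')\Delta}\ge2^{m-2}\Delta.$$
Condition on $Z^{(t'')}$, on all later replacements, and on the private randomization of the higher selectors. This fixes the outputs of all candidates of selector $m$, while the earlier histories of different positions remain independent.

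Suppose that a candidate outputs $\hat x$ at time $i$, and that $Z_i^{(t'')}=z$.

- For erasures, the distortion is known if $z\ne*$. Otherwise, estimate it by $\rho(x_i,\hat x)\mathbf 1\{Z_i^{(t')}\ne*\}/\alpha$. Here $\alpha=(u_{t'}-u_{t''})/(1-u_{t''})\ge pa/2$ is the conditional probability of the indicated event.
- For a positive channel, let $I_i$ indicate that position $i$ was replaced between the two stages, and use
$$\frac{I_i}{a\,\nu(z)}\sum_x\Pi_{u_{t'}}^{-1}(Z_i^{(t')},x)\,\Pi_{u_{t''}}(x,z)\,\rho(x,\hat x).$$
The inverse is uniformly bounded for $p/2\le u\le p$, because $\Pi_u=\Pi\big(\frac upI+(1-\frac up)\mathbf 1\nu\big)$. Conditionally, $I_i=1$ has probability $a\nu(z)/\Pi_{u_{t''}}(x_i,z)\le Ca$, and in that case $Z_i^{(t')}$ has law $\Pi_{u_{t'}}(x_i,\cdot)$. Hence the estimate is unbiased.

In both cases Lemma 2 applies with $v_m=CT\sqrt N\,2^{-m}\ge l$. Give selector $m$ the failure probability $\delta2^{-m-2}$. With probability at least $1-\delta/2$, the normalized distortion of selector $0$ then exceeds $\min_{1\le t\le2T}F(Z^{(t)})$ by at most
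$$\sum_{m\ge0}6\sqrt{\frac{v_m\log(K2^{2m+3}/\delta)}N}\le C\sqrt{\frac{T\log(K/\delta)}{\sqrt N}}\le C\varepsilon.\tag{5}$$

**Transmission.** At the start of each block, the choice of selector $0$ resolves to a pair $(f,t)$. The encoder names $f$ in $\lceil\log K/R\rceil$ symbols, and then sends the symbols that $f$ emits on $Z^{(t)}$. After $s$ further steps, the decoder's output coincides with that of $(f,t)$.

The chain is generated symbol by symbol, and the selectors use only earlier blocks. The delay is therefore still $d$. The normalized overhead is at most
$$2(s+1+\log_2K)/\sqrt N\le2s/\sqrt N+C\varepsilon.$$
Together with (4) and (5), this proves (1).

For (2), put $\varepsilon=(\log K/\sqrt N)^{1/3}$, again assumed small, and $\Delta=\varepsilon/\sqrt N$. Use selector $0$ alone, with the candidates $(f,1)$. By (3), $D(P_1\|P_0)\le CN\Delta^2$. Pinsker's inequality then gives $\mathbb EF(Z^{(1)})\le\mathbb EF(Z)+C\varepsilon$. Lemma 2, with $v=C/\Delta$ and $\delta=1/2$, adds $C\sqrt{\log K/(\Delta N)}=C\varepsilon$. The transmission overhead is as before. □

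## 4 A Matching Converse

**Theorem 3.** *Fix an erasure probability $q\in(0,1)$. For every $N\ge N_0$ and $K\ge2$, there are finite alphabets, a $\{0,1\}$-valued distortion measure and a class of $K$ deterministic filters with the following property. For every filter and every $0<\delta\le2^{-9}$,*
$$\max_{\mathbf x}\Pr\{r(\mathbf x)\ge c\,\varepsilon^*\}>\delta,\tag{6}$$
*and*
$$\max_{\mathbf x}\mathbb E\,r(\mathbf x)\ge c\min\{1,(\log^2K/N)^{1/6}\}.\tag{7}$$

*Discussion:* The reference filters are codes with $s=0$ and $d=N$. So, as bounds valid for all delays and alphabets, (1) and (2) have the optimal order in $N$, $K$ and $\delta$ when $s\le N^{1/3}$. The competitor need not imitate any member of the class, and it has no rate constraint.

### A. The Alphabets and the Reference Class

An *option* is a pair $(S,j)$ with $S\subseteq\{1,\dots,N\}$ and $0\le j<K$. A source letter $x_i$ consists of two tables of signs:

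- a *target* $A_i(S,j)$ for each option;
- a *share* $B_i(S,j,k)$ for each option and each position $k$.

A reproduction letter names an option and guesses its target. The distortion is $0$ for a correct guess and $1$ otherwise. Define the *key*
$$\kappa_i(S,j)=\prod_{k\in S}B_k(S,j,i).$$
It can be computed whenever no position of $S$ is erased.

Let $O$ be the set of unerased positions. Reference filter $j$ names the option $(O,j)$ at every position. It guesses correctly at $i\in O$, and it guesses $\kappa_i(O,j)$ at $i\notin O$.

### B. A Random Source Sequence

Let $c_1\le1/32$ be a small constant, to be fixed in Lemma 4. Put
$$\gamma=c_1\varepsilon^*,\qquad\pi=32\delta\le\tfrac1{16},\qquad h=\lceil48\pi\gamma\sqrt N\rceil,\qquad b=\lceil pN/(4h)\rceil.$$

**Levels.** Divide the integers in $[pN-\sqrt N,\,pN+\sqrt N]$ into $L\le3\sqrt N/h+1$ consecutive intervals of at most $h$ integers each. Call these levels $1,\dots,L$. Smaller integers have level $0$, and larger ones have level $L+1$. The level of a set is the level of its cardinality.

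For $N\ge N_0$, levels $1,\dots,L$ lie in $[pN/2,\,N-qN/2]$. For $n\ge pN/2$,
$$\binom{n+1}{b-1}\Big/\binom n{b-1}=1+\frac{b-1}{n+2-b}\le1+\frac1h.$$
So if $n_\ell$ is the least integer of level $\ell\in\{1,\dots,L\}$, every $n$ of that level satisfies
$$\binom{n_\ell}{b-1}\le\binom n{b-1}\le e\binom{n_\ell}{b-1}.\tag{8}$$

**The best index at each level.** We draw $\theta_0,\dots,\theta_{L+1}\in\{0,\dots,K-1\}$ in order. Put
$$\Psi_\ell=\gamma\,\big(1+\#\{\ell'<\ell:\theta_{\ell'}\ne0\}\big).$$
Call level $\ell$ *open* if $1\le\ell\le L$ and $\Psi_\ell-\gamma\le1/4$. At an open level, $\theta_\ell=0$ with probability $1-\pi$, and otherwise $\theta_\ell$ is uniform on $\{1,\dots,K-1\}$. At every other level, $\theta_\ell=0$.

Thus $\gamma\le\Psi_\ell\le1/4+2\gamma$. Also $\mathbb E(\Psi_\ell-\gamma)\le\pi\gamma L\le1/8$. By Markov's inequality, each of the levels $1,\dots,L$ is open with probability at least $1/2$.

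**Correlated evidence.** For $1\le\ell\le L$, $1\le j<K$ and each $b$-element set $Q$ of positions, draw a Gaussian variable $\xi_Q^{\ell,j}$. These variables are independent given $\theta$, with variance $1$ and mean $\mu_\ell\mathbf 1\{\theta_\ell=j\}$, where
$$\mu_\ell=8\gamma\binom{n_\ell}{b-1}^{-1/2}.$$
For $S$ of level $\ell$ and $i\notin S$, put
$$G_i(S,j)=\operatorname{sgn}\sum_{Q:\ i\in Q\subseteq S\cup\{i\}}\xi_Q^{\ell,j}.$$
The sum has $\binom{|S|}{b-1}$ terms. Given $\theta$, the sign has mean zero if $\theta_\ell\ne j$. If $\theta_\ell=j$, its mean depends only on $|S|$ and is at least $2\Phi(8\gamma)-1\ge4\gamma$, where $\Phi$ is the standard normal distribution function. Choose $\beta_{|S|}\in(0,1/2]$ so that $\beta_{|S|}$ times this mean equals $2\gamma$.

**The letters.** Given $\theta$ and $\xi$, draw independent signs $W_i(S,j)$. If $S$ has level $\ell$, the mean of $W_i(S,j)$ is

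- $0$, if $i\in S$;
- $\Psi_\ell$, if $i\notin S$ and either $j=0$ or $\ell\in\{0,L+1\}$;
- $\Psi_\ell-\gamma+\beta_{|S|}G_i(S,j)$, otherwise.

All these values lie in $[-1,1]$. Finally, let the shares be uniform signs, independent of each other and of everything else, and set
$$A_i(S,j)=\kappa_i(S,j)\,W_i(S,j).$$

For $i\notin S$, write $w(S,j)=\mathbb E[W_i(S,j)\mid\theta]$. At levels $0$ and $L+1$ this equals $\Psi_\ell$. At the other levels,
$$w(S,j)=\begin{cases}\Psi_\ell,&j=0,\\ \Psi_\ell+\gamma,&j=\theta_\ell\ne0,\\ \Psi_\ell-\gamma,&\text{otherwise.}\end{cases}\tag{9}$$
In particular, $w\ge0$. Moreover, every option of level below $\ell$ has $w\le\Psi_\ell$.

### C. What the Channel Output Reveals

**Lemma 4.** *Condition on $O$, and let $\ell$ be its level.*

*(a) Given $\theta$ and $Z$, the tables $A_i$, $i\notin O$, are independent. The conditional mean of $A_i(S,j)$ is $\kappa_i(S,j)w(S,j)$ if $S\subseteq O$, and $0$ otherwise.*

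*(b) Condition also on values of $\theta_0,\dots,\theta_{\ell-1}$ that make level $\ell$ open. Let $\mathsf P_j$ be the law of $Z$ given $\theta_\ell=j$. If $c_1$ is small enough, then for all $j\ne0$,*
$$D(\mathsf P_j\|\mathsf P_0)\le\tfrac14\log\frac{K-1}\pi.$$

*Proof:* If $S\not\subseteq O$, then $A_i(S,j)$ has an erased share as a factor, and that share occurs in no other target. So all such targets, over all $i$, are independent uniform signs. They are also independent of $\theta$, $\xi$, $W$ and the unerased shares.

Apart from these signs and the unerased shares, $Z$ carries exactly the variables $W_i(S,j)$ with $S\subseteq O$ and $i\in O$. These involve only Gaussians with $Q\subseteq O$. For an erased position $i$, the variables $W_i(S,j)$ with $S\subseteq O$ involve only Gaussians with $Q\setminus O=\{i\}$. All these families of Gaussians are disjoint, which proves (a).

For (b), every $S\subseteq O$ has level at most $\ell$, and the conditioning fixes $\Psi_0,\dots,\Psi_\ell$. So $Z$ depends on $\theta_\ell$ only through the level-$\ell$ Gaussians with $Q\subseteq O$. Data processing and (8) give
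$$D(\mathsf P_j\|\mathsf P_0)\le\frac{\mu_\ell^2}2\binom{|O|}b\le32e\gamma^2\frac Nb\le C\gamma^2h.$$
By the definitions of $h$ and $\gamma$,
$$\gamma^2h\le\gamma^2+C\delta\gamma^3\sqrt N\le Cc_1^2\log(K/\delta).$$
Since $K/\delta\ge2^{10}$, we have
$$\log\frac{K-1}\pi\ge\log\frac K{64\delta}\ge0.4\log(K/\delta).$$
A small enough $c_1$ therefore suffices. □

### D. Proof of Theorem 3

Fix a filter and feed it the erased version of the random source. It suffices to bound the averages of the quantities in (6) and (7) over this source.

Let $\ell$ be the level of $O$. At an erased position $i$, let $g_i=1$ if the filter guesses correctly, and $g_i=-1$ otherwise. Comparison with reference filter $\theta_\ell$ gives
$$2Nr\ \ge\ \Sigma:=\sum_{i\notin O}\big(W_i(O,\theta_\ell)-g_i\big).$$
Condition on $\theta$, $Z$ and the filter's randomization. By Lemma 4(a) and (9), the summands are independent and have nonnegative means. This holds at every level.

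Now let $\ell$ be open, and put $n_e=N-|O|\ge qN/2$. Say that the filter *bets on* $j\ne0$ at a position if it names an option $(S,j)$ with $S\subseteq O$ of level $\ell$. Let $\hat\theta$ be the index on which it bets at more than half of the erased positions, or $0$ if there is no such index.

By (9), a summand has mean at least $\gamma$ in each of two cases:

- $\theta_\ell\ne0$ and the filter does not bet on $\theta_\ell$ there;
- $\theta_\ell=0$ and the filter bets there.

So if $\hat\theta\ne\theta_\ell$, then $\Sigma$ has conditional mean at least $\gamma n_e/2$ and conditional variance at most $4n_e$. Chebyshev's inequality shows that $\Sigma\le\gamma n_e/4$ has conditional probability at most $64/(\gamma^2n_e)$. This is at most $1/2$ for $N\ge N_0$, because $\gamma\ge c_1N^{-1/6}$. Hence $r\ge\gamma q/16$ with conditional probability at least $1/2$.

We claim that, under the conditioning of Lemma 4(b),
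$$\Pr\{\hat\theta\ne\theta_\ell\}\ge\pi/2.\tag{10}$$
Let $\alpha=\mathsf P_0\{\hat\theta\ne0\}$. If $\alpha\ge\pi$, the error probability is at least $(1-\pi)\pi\ge\pi/2$.

If $\alpha<\pi$, let $\zeta$ be the average of $\mathsf P_j\{\hat\theta=j\}$ over $j\ne0$. The corresponding average under $\mathsf P_0$ is $\alpha/(K-1)$. Data processing and Lemma 4(b) give
$$\zeta\log\frac{K-1}\pi-\log2\le\frac14\log\frac{K-1}\pi.$$
Since $(K-1)/\pi\ge16$, this yields $\zeta\le1/2$, and (10) follows.

By Chebyshev's inequality, $1\le\ell\le L$ with probability at least $3/4$. The erasures are independent of the source, so
$$\Pr\{r\ge\gamma q/16\}\ge\frac34\cdot\frac12\cdot\frac\pi2\cdot\frac12=3\delta.$$
This proves (6).

The conditional mean of $\Sigma$ is never negative. Therefore
$$\mathbb E\,r\ge\frac{\mathbb E\,\Sigma}{2N}\ge\frac34\cdot\frac12\cdot\frac\pi2\cdot\frac{\gamma q}8.\tag{11}$$
Taking $\delta=2^{-9}$ proves (7). □

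## 5 Applications

### A. Block Codes of a Fixed Rate

The reference codes of Theorem 3 have a large rate. If the decoder may have long memory, one bit per symbol is enough.

**Corollary 5.** *Fix an erasure probability and any rate $R=\log M$, $M\ge2$. Consider classes of at most $K$ codes in $\mathcal F^N(R)$ that share one decoder, of arbitrary memory. For every such class, (1) and (2) hold without the term $s/\sqrt N$. For $N\ge N_0$, some such class, over alphabets depending on $N$ and $K$, satisfies (6) and (7).*

*Proof:* The encoder sees all of $Z$, so each selector can use the last rule of Lemma 2. One pair $(f,t)$ is then followed throughout. Since the decoder is common, no index is sent. The rest of the proof of Theorem 1 is unchanged.

For the converse, we may assume $K\le\lceil e^{\sqrt N}\rceil$, since both bounds are already constant at that value. Place the construction of length $n=\lfloor N/3\rfloor$ in the last $n$ positions. Fill the other positions with a new letter whose distortion is always zero. Reference encoder $j$ sends $O$ and $j$ in its first $2n$ bits, and its guesses in its last $n$ bits. The normalized redundancy is multiplied by $n/N\ge1/4$. □

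### B. Sliding-Window Schemes

The converse also applies to the schemes of [13, Theorem 5], with delays that may be much smaller than $N$.

**Corollary 6.** *Fix an erasure probability. Let $N_0\le d\le N$ and $\log_2K\ge N/d$. For suitable finite alphabets and rate, there are at most $K$ time-invariant sliding-window codes, with encoder memory and horizon $d$ and a memoryless decoder, against which every filter has*
$$\max_{\mathbf x}\mathbb E\,r(\mathbf x)\ge c\min\big\{1,(\sqrt d\,\log K/N)^{1/3}\big\}.$$

*Proof:* Put $k=\lfloor N/d\rfloor$ and $K_0=\lfloor K^{1/k}\rfloor\ge2$. Then $\log K_0\ge d\log K/(2N)$. Concatenate $k$ independent copies of the construction with length $d$ and $K_0$ filters, and pad with the zero-distortion letter. A reference code chooses one filter for each segment.

The other segments act only as randomization for the competitor, so (11) holds in each segment. Summing, and using $kd\ge N/2$, gives the bound.

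For time invariance, label each source letter with its position. Any unerased letter in the window then tells the encoder the time. If the whole segment is erased, let every code act as filter $0$. This does not affect (11), because the comparison at level $0$ is with that filter. □

### C. The Binary Symmetric Channel

At a fixed excess distortion, Theorem 1 is tight over binary alphabets as well. The score used below resembles that of the Poisson matching lemma [4], and estimate (12) is a case of [10, Lemma 47].

**Theorem 7.** *Consider a binary symmetric channel with crossover probability $q\in(0,1/2)$ and Hamming distortion. Fix $0<\varepsilon\le q(1-2q)/10$, and let constants depend on $q$ and $\varepsilon$.*

*(a) For every class of at most $K$ codes in $\mathcal F_0^d(R)$, some code in $\mathcal F^d(R)$ has*
$$\max_{\mathbf x}\Pr\{r(\mathbf x)>\varepsilon\}\le C\log(KN)/\sqrt N.$$

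*(b) For $N\ge N_0$ and $K\ge2$, there is a class of at most $K$ codes in $\mathcal F_0^N(\log2)$ against which every filter has*
$$\max_{\mathbf x}\Pr\{r(\mathbf x)>\varepsilon\}\ge c\min\{1,\log(KN)/\sqrt N\}.$$

*Proof:* Part (a) is Theorem 1 with $\delta$ a large multiple of $\log(KN)/\sqrt N$. It is trivial if this $\delta$ exceeds $1/2$.

For (b), we may assume $K\le e^{\sqrt N}$. Let $\imath(x,z)=\log\big(2^N\prod_i\Pi(x_i,z_i)\big)$. For a channel input and its output, $\imath$ is an affine function of a binomial variable. Write its mean as $NI$ and its variance as $N\sigma^2$. Here $I=\log2-H(q)$, where $H$ is the binary entropy function. Put
$$\mathcal J=\{j\ge1:|\log j-NI|\le(2\sigma+2)\sqrt N\},\qquad\Lambda=\sum_{j\in\mathcal J}1/j.$$
Then $\sqrt N\le\Lambda\le C\sqrt N$.

Draw independent uniform words $\mathbf c_j\in\{0,1\}^N$, $j\in\mathcal J$. With probability $1/2$, set $J=0$ and let the source $X$ be a fresh uniform word. With probability $1/(2\Lambda j)$, set $J=j$ and $X=\mathbf c_j$.

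Give each index the score $\lambda_j=e^{\imath(\mathbf c_j,Z)}/j$. The *list* consists of the $K-1$ indices of highest score, with ties broken by index. One reference filter outputs $Z$, and the others output the listed words in order.

**The source word is often listed with a modest score.** The law of $\imath(X,Z)$ lies on a lattice of fixed spacing, and its atoms are at most $C/\sqrt N$. So for $j\ne J$, conditionally on $(J,X,Z)$,
$$\Pr\{\lambda_j\ge y\}=\mathbb E\big[e^{-\imath}\mathbf 1\{\imath\ge\log(jy)\}\big]\le\frac C{jy\sqrt N},\tag{12}$$
where the expectation is under that law. The expected number of such indices is therefore at most $C_2/y$, for a constant $C_2\ge1$. Define
$$\mathcal B=\{J\ne0,\ \ 2C_2/(K-1)\le\lambda_J\le\sqrt N\}.$$
By Markov's inequality, $J$ is listed with probability at least $1/2$ given $\mathcal B$.

The variable $\imath(X,Z)$ is independent of $J$, and it lies within $2\sigma\sqrt N$ of $NI$ with probability at least $3/4$. In that case, $\mathcal B$ asks $\log J$ to lie in an interval of length at least $\frac13\log(KN)$ inside its range. Hence
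$$\omega:=\Pr\{\mathcal B,\ J\text{ is listed}\}\ge c\log(KN)/\sqrt N.$$

**This case cannot be told reliably from $J=0$.** Take any filter, possibly depending on the words, with output $\hat x$. Let $\hat J$ be the first listed index whose word is within Hamming distance $\varepsilon N$ of $\hat x$, or $0$ if there is none. Put $\alpha=\Pr\{\hat J\ne0\mid J=0\}$.

The joint law of the words and $Z$ given $J=j$ has density $j\lambda_j$ with respect to their law given $J=0$. Consequently
$$\Pr\{\mathcal B,\ \hat J=J\}\le\frac{\alpha\sqrt N}{2\Lambda}\le\frac\alpha2.$$
So the event
$$\mathcal E=\{J=0,\ \hat J\ne0\}\cup\{J\text{ is listed},\ \hat J\ne J\}$$
has probability at least $\alpha/2+(\omega-\alpha/2)=\omega$.

**An error causes excess distortion.** All words with $j\ne J$ are at distance at least $qN/2$ from $Z$, except with probability
$$|\mathcal J|\,2^{-N}e^{NH(q/2)}\le e^{-cN}.$$
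Given $J$, $Z$ and these words, the noise $X\oplus Z$ is still i.i.d. For each such word, $d_H(\mathbf c_j,X)-d_H(Z,X)$ is thus a sum of independent signs with total mean at least $(1-2q)qN/2\ge5\varepsilon N$.

Apply Hoeffding's inequality to the $K-1$ best-scoring indices other than $J$. Except with probability $e^{-cN}$, every listed $j\ne J$ then satisfies
$$d_H(\mathbf c_j,X)>d_H(Z,X)+2\varepsilon N.$$

Suppose that this holds and $\mathcal E$ occurs. If $\hat J\ne0$, the filter loses more than $\varepsilon N$ to the reference output $Z$. If $\hat J=0$, it loses more than $\varepsilon N$ to the listed word $X$. Hence $\Pr\{r>\varepsilon\}\ge\omega/2$ for large $N$.

Finally, for each realization of the words, take a filter minimizing the conditional probability of $\{r>\varepsilon\}$. For some realization this minimum is at least $\omega/2$. That realization gives the required class. □

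These probabilities are not summable in $N$, even for $K=2$. The Borel–Cantelli argument used in [13] therefore has no direct delay-independent counterpart on this channel.

### D. Actual Versus Expected Distortion

The exponent $1/6$ belongs to the benchmark of [13]. Against the benchmark of [9], the standard pinning argument (cf. [7]) does polynomially better.

**Proposition 8.** *On an erasure channel, for any $K$ filters there is a filter whose expected normalized distortion exceeds the smallest of their expected normalized distortions by at most $C(\log^2K/N)^{1/4}$, for all $\mathbf x$.*

*Proof:* By the minimax theorem, it suffices to treat a random source $X$. Let $J=J(X)$ index the filter of least expected distortion on $X$. By Pinsker's inequality, the Bayes filter loses at most
$$\Big(\frac1{2N}\sum_iI(X_i;J\mid Z)\Big)^{1/2}$$
per symbol to any filter that also knows $J$.

Let $I_n$ be the average of $I(X_S;J)$ over sets $S$ of size $n$. This sequence is nondecreasing and bounded by $\log K$. Since $(X,J)$ is independent of the erasures,
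$$\frac1N\sum_iI(X_i;J\mid Z)\le\sum_{n<N}\Pr\{|O|=n\}(I_{n+1}-I_n)\le\frac{C\log K}{\sqrt N}.\qquad\square$$

Theorem 7 settles the probability of a small fixed excess on the binary symmetric channel. We have not determined the exponent of the expected redundancy when the alphabets are held fixed.

## Appendix: Proof of Lemma 2

If $\eta v>1$, the claimed bound exceeds $N$, so assume $\eta v\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb Ee^{\pm\eta\hat\rho_i(e)}\le\exp\{\pm\eta\rho_i(e)+\eta^2v\}.\tag{A1}$$

Let $\Omega_t$ be the total weight before block $t$, and let $l_t\le v$ be the length of that block. Let $V_t$ be the distortion incurred in it, and $\bar V_t$ the conditional mean of $V_t$ given the past. Hoeffding's lemma and (A1) give
$$\mathbb E[e^{\eta V_t}\mid\text{past}]\le\exp\{\eta\bar V_t+\eta^2l_t^2/8\},$$
$$\mathbb E[\Omega_{t+1}/\Omega_t\mid\text{past}]\le\exp\{-\eta\bar V_t+\eta^2l_t^2/8+\eta^2vl_t\}.$$
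The two variables are conditionally independent. So their product has conditional mean at most $e^{2\eta^2vl_t}$.

Put $V=\sum_tV_t$. Let $V^*$ and $\hat V^*$ be the true and estimated totals of the best candidate. The initial weight is at most $k$, and the final weight is at least $e^{-\eta\hat V^*}$. Hence
$$\mathbb Ee^{\eta(V-\hat V^*)}\le k\,e^{2\eta^2vN}.\tag{A2}$$

Inequality (A2) also holds for the rule that minimizes the estimated total. Indeed, for that rule $V-\hat V^*\le\max_e\sum_i(\rho_i(e)-\hat\rho_i(e))$, and (A1) applies to each candidate.

By (A1) again, $\mathbb Ee^{\eta(\hat V^*-V^*)}\le e^{\eta^2vN}$. The Cauchy–Schwarz inequality now gives
$$\mathbb Ee^{\eta(V-V^*)/2}\le\sqrt k\,e^{2\eta^2vN}.$$
Markov's inequality yields the bound in probability, and Jensen's inequality yields the bound in expectation. □
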